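# SECOND-ORDER ASYMPTOTICS AND A CENTRAL LIMIT THEOREM FOR SYMMETRIC RANDOM VECTOR PACKING

Claude

*Autonomous unpublished manuscript*

We study the minimum number $b^*$ of bins needed to pack $n$ i.i.d. vectors whose density is continuous on $[0,1]^d$, positive in the interior, and symmetric about the center. This class includes the uniform model, and its optimal dual feasible functions form an infinite-dimensional set. For $d\ge3$ we prove that $b^*=n/2+(c+o(1))n^{1-1/d}$ almost surely. Up to a factor depending only on $d$, the constant $c$ is the value of a concave program over optimal dual feasible functions. If, in addition, an associated surface functional has a unique maximizer, then $b^*$ is asymptotically normal with variance $n/4$. For independent attributes we solve the program in closed form and prove the normal limit for every $d\ge2$.

---

Linear programming duality describes a large random packing problem to first order. Federgruen and van Ryzin (1997) showed this for a general class of problems with $d$ attributes, extending work of Rhee and Talagrand (1991). They also pursued two finer questions: how far is the optimum from its linear approximation, and what is its limiting distribution? For Lipschitz densities they bounded the expected difference by $O(n^{d/(d+1)})$. For finitely many object types and a unique dual solution they proved a normal limit, and they observed that several dual solutions lead instead to a piecewise linear function of a normal vector. In a related one-dimensional problem, Rhee and Talagrand (1993) obtained the supremum of a Gaussian process as the limit.

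The standard multidimensional example is very far from having a unique dual solution. This is vector packing with uniform attributes, which Karp, Luby and Marchetti-Spaccamela (1984) analyzed along with monotone matching. The order $n^{1-1/d}$ for $d\ge3$ goes back to their work; see also Dudley (1982) and Coffman and Lueker (1991). The planar matching problem has order $\sqrt n(\log n)^{3/4}$ (Shor 1986, Rhee and Talagrand 1988, Leighton and Shor 1989). To our knowledge, neither the existence of a second-order constant nor the limiting distribution has been established for this model.

We show that the second-order term is itself a dual optimization problem, which can break the tie among the first-order solutions. For $d\ge3$ and every continuous, positive, symmetric density $f$,

$$\frac{b^*-n/2}{n^{1-1/d}}\longrightarrow\frac{\kappa_d}{2}\,\sup_u\int f^{1-1/d}\,(\partial_1u\cdots\partial_du)^{1/d}\,dx\qquad\text{(a.s.)}.$$

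Here $u$ ranges over optimal dual feasible functions that are nondecreasing and $C^1$ off a closed null set, and $\kappa_d$ is a constant defined by superadditivity.

For the uniform density the supremum is $d^{-1/2}(d/(d-1))^{(d-1)/2}$. It is approached by smoothing the indicator of

$$H=\{x:\Phi^{-1}(x_1)+\cdots+\Phi^{-1}(x_d)>0\},$$

where $\Phi$ is the standard normal distribution function. For every $d\ge2$, the uniform optimum equals the number of objects in $H$, plus a deterministic term, plus an error that is $o(\sqrt n)$ in $L^2$. The limit is therefore normal despite the degeneracy.

Several of our tools have close precedents. Diagonal rescaling is used as in Hammersley (1972). The passage from flat to curved surfaces follows the pattern of Deuschel and Zeitouni (1995) and Cohn, Kenyon and Propp (2001). Lemma 5 is the critical independent set argument of Nemhauser and Trotter (1975) and Zhang (1990). Linearizing an optimum through the Efron–Stein inequality is the method of del Barrio and Loubes (2019).

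Section 1 specifies the model. Section 2 proves a variational principle for the discrepancy of upper sets. Section 3 derives the second-order term and Section 4 the limiting distribution. Section 5 treats independent attributes.

## 1. THE SYMMETRIC VECTOR PACKING PROBLEM

### 1.1. Problem Definition and Examples

Objects are points of $Q=(0,1)^d$, ordered coordinatewise. A bin is feasible if its objects sum to at most $\mathbf 1$. Let $b^*(S)$ be the least number of feasible bins that hold $S$. Let $b^{LP}(S)$ be the value of the set covering relaxation, with one row per object and one column per feasible bin.

Write $x'=\mathbf 1-x$, so that $x$ and $y$ fit together exactly when $x\le y'$. The sample $S^{(n)}=\{X_1,\dots,X_n\}$ is i.i.d. with law $\mu$ and density $f$. We assume throughout:

**(S)** *$f$ is continuous on $[0,1]^d$, positive on $Q$, and $f(x')=f(x)$.*

A function $u:Q\to[0,1]$ is *dual feasible* if its sum over every feasible bin is at most one. In that case $b^*(S)\ge b^{LP}(S)\ge\sum_{x\in S}u(x)$. Since $u(x)+u(x')\le1$, we have $\int u\,d\mu\le1/2$. We call $u$ *optimal* if equality holds, that is, if $u(x)+u(x')=1$ a.e.

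**Example 1.** Every convex combination of the coordinates is optimal. In particular $E\,b^*(S^{(n)})\ge n/2$.

**Example 2.** Let $g_1,\dots,g_d$ be strictly increasing, with $g_i(1-t)=-g_i(t)$. The indicator of $\{\sum_i g_i(x_i)>0\}$ is optimal.

### 1.2. Known Results and Conventions

Put $a=1-1/d$, $m=n^a$ and $W=\{x\in Q:x_1<1/2\}$. Constants $C$ depend only on $d$ and $f$. Boxes are parallel to the axes, and $|E|$ denotes volume or cardinality.

Replacing one object changes $b^*$ or $b^{LP}$ by at most one. Either quantity $b$ therefore satisfies (McDiarmid 1989)

$$P\{|b-Eb|>t\}\le2e^{-2t^2/n}.\tag{1}$$

The inequality of Efron and Stein (1981) states that $\operatorname{var}Z\le\sum_kE(Z-Z_k)^2$ whenever $Z_k$ does not depend on $X_k$. Its Poisson analogue bounds the variance by the expected number of points, if adding a point changes $Z$ by at most one.

Replacing $n$ by a Poisson$(n)$ sample size changes such quantities by $O(\sqrt n)$ in $L^1$, which is $o(m)$ when $d\ge3$. We therefore work in Sections 2 and 3 with a Poisson sample $S$ of intensity $nf$.

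We use the Rademacher, Vitali, Gauss–Green and coarea theorems in their standard forms (Evans and Gariepy 1992).

## 2. THE DISCREPANCY OF UPPER SETS

A set $A\subset\mathbb R^d$ is an *upper set* if $x\in A$ and $y\ge x$ imply $y\in A$. The letters $A$ and $G$ always denote upper sets. The boundary of a nonempty proper upper set is a Lipschitz graph over $\{\sum x_i=0\}$, with Lipschitz constant depending only on $d$. Its inner unit normal $\nu\ge0$ exists almost everywhere.

Let $\rho(A,G)=|(A\triangle G)\cap Q|$. After identifying sets at distance zero, the upper sets form a compact metric space $\mathcal A$, by the Arzelà–Ascoli theorem. For open $O\subset Q$ define

$$J(A,O)=\int_{\partial A\cap O}f^a\,(\nu_1\cdots\nu_d)^{1/d}\,d\mathcal H^{d-1},\qquad J(A)=J(A,Q).$$

Parts of $\partial A$ that lie in a hyperplane $\{x_i=c\}$ contribute nothing. We need three elementary properties.

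**P1.** *If $x\in A\triangle G$ and the ball of radius $r$ about $x$ lies in $Q\setminus\partial G$, then $\rho(A,G)\ge r^d/C$.* Indeed, one orthant of this ball lies in $A\triangle G$.

**P2.** *If upper sets $A_1,\dots,A_k$ differ from $G$ only within disjoint open sets $O_1,\dots,O_k$, respectively, then making all these changes at once gives an upper set.* An increasing segment that leaves $O_j$ passes through a point of $\partial O_j$, and there all the sets agree with $G$.

**P3.** *$J$ is invariant under increasing coordinatewise diffeomorphisms $(T_1,\dots,T_d)$, if the density is transported as well.* The element $\nu_i\,d\mathcal H^{d-1}$ is multiplied by $\prod_{j\ne i}T_j'$. The geometric mean is thus multiplied by $(\prod_jT_j')^a$, which cancels the change in $f^a$.

The *discrepancy* of a set $E$ is

$$D(E)=|\{x\in S:x\in E\}|-|\{x\in S:x'\in E\}|.$$

On each of $W$ and $W'$, it is the difference of two independent Poisson processes of intensity $nf$. All suprema of $D$ used below have variance $O(n)$. We assume $d\ge3$ in the rest of Sections 2 and 3.

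### 2.1. Flat Boundaries

In this subsection $D$ denotes the difference of two independent Poisson processes with a common intensity $g$.

**Lemma 1.** (a) *For any family of sets, $E\sup D(\cdot)$ and $E\sup|D(\cdot)|$ are nondecreasing in $g$.*

(b) *If $g\le N$ and $F$ is a measurable subset of a box $B$, then $E\sup_A|D(A\cap F)|\le C(N|B|)^a$.*

**Proof.** Raising $g$ adds an independent centered process, so (a) is Jensen's inequality.

For (b), part (a) and rescaling let us take $F=B=[0,1)^d$ and $g=N$. The case $N<1$ is trivial. Otherwise let $2^K\le N^{1/d}<2^{K+1}$.

Let $A_k$ be the union of the half-open dyadic cubes of side $2^{-k}$ contained in $A$, and $\hat A_k$ the union of those meeting $A$. Each diagonal line of cubes contains at most one cube of $\hat A_k\setminus A_k$, so this set has volume at most $d2^{-k}$. Every two-dimensional slice of $A_k$ or $\hat A_k$ is described by a lattice path. Each of these sets therefore takes at most $\exp(C2^{k(d-1)})$ values.

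Bernstein's inequality and a union bound give

$$E\max|D(A_k\setminus A_{k-1})|\le C\big(\sqrt N\,2^{k(d-2)/2}+2^{k(d-1)}\big).$$

They also bound the expected maximum number of points in $\hat A_K\setminus A_K$ by $C(N2^{-K}+2^{K(d-1)})$. Summing over $k\le K$ gives $CN^a$. □

Let $P=\{\sum x_i>0\}$, and define the reference cell

$$R=\Big\{x:0<x_1,\dots,x_{d-1}<1,\ \Big|\sum x_i\Big|<1\Big\}.$$

For unit density, the flat boundary $\partial P\cap R$ has $J$-value one. For constant intensity $N$ put

$$T(N)=E\sup\{D(A\cap R):A\triangle P\subset R\},\qquad\kappa=\kappa_d=\sup_{N>0}T(N)/N^a.\tag{2}$$

Call an upper set *$\eta$-flat* if it agrees with $P$ at all points of $\bar R$ with $|\sum x_i|>\eta$.

**Lemma 2.** *We have $0<\kappa<\infty$ and $T(N)/N^a\to\kappa$. For all small $\eta>0$ and every $\eta$-flat $G$,*

$$E\sup\{D(A\cap R):A\text{ is }\eta\text{-flat}\}\le(\kappa+C\eta)N^a,\tag{3}$$

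$$\liminf_{N\to\infty}N^{-a}E\sup\{D(A\cap R):A\triangle G\subset R\}\ge\kappa-C\eta.\tag{4}$$

**Proof.** Lemma 1 gives $\kappa<\infty$. The supremum defining $T(N)$ is at least the centered variable $D(P\cap R)$. It is strictly larger when the only point in $R$ is a positive point just below the center of $\partial P\cap R$. Hence $\kappa>0$.

The cell $R$ contains $k^{d-1}$ disjoint translates of $R/k$ along $\partial P$. Optimizing in each and using P2 gives

$$T(N)\ge k^{d-1}T(N/k^d).$$

Since $T$ is nondecreasing, $T(N)/N^a\to\kappa$. The sets just constructed are $(1/k)$-flat. The limit is therefore unchanged if the supremum defining $T(N)$ is restricted to $\eta$-flat sets.

Now let $A$ and $G$ both be $\eta$-flat. Let $G^+\subset G$ be the upward closure of $G\setminus R$, and let $G^-\subset G^c$ be the downward closure of $G^c\setminus R$. Define $\tilde A$ to be $G$ outside $R$ and $(A\cup G^+)\setminus G^-$ inside $R$. This is an upper set.

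We claim that within $R$ it differs from $A$ only in

$$F=\Big\{x\in R:\Big|\sum x_i\Big|\le\eta,\ \operatorname{dist}(x,\partial R)\le2\eta\Big\}.$$

If $x\in R\cap G^+\setminus A$, flatness gives $|\sum x_i|\le\eta$. There is also a point $y\le x$ in $G\cap\partial R$. Since $\sum y_i\ge-\eta$, we have $\|x-y\|_1\le2\eta$. The case $x\in R\cap G^-\cap A$ is symmetric.

The set $F$ is covered by $C\eta^{2-d}$ cubes of side $\eta$. By Lemma 1, $E\sup_A|D(A\cap F)|\le C\eta N^a$. Taking $G=P$ proves (3). Applying the construction to the $\eta$-flat competitors for $T(N)$ proves (4). □

### 2.2. Curved Boundaries

We return to the discrepancy of $S$.

**Theorem 1.** *Let $d\ge3$, assume (S), and fix an upper set $G$.*

(a) *If $O=Q$ or $O=W$, then*

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}m^{-1}E\sup\{D(A\cap O):\rho(A,G)<\epsilon\}\le\kappa J(G,O).$$

(b) *If $O\subset Q$ is open, $\epsilon>0$, and $O_\epsilon=\{x\in O:\operatorname{dist}(x,\partial G)<\epsilon\}$, then*

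$$\liminf_{n\to\infty}m^{-1}E\sup\{D(A\cap O):A\triangle G\subset O_\epsilon\}\ge\kappa J(G,O).$$

**Proof.** Define the *content* of a set as the infimum of $\sum_j|B_j|^a$ over countable covers by open boxes. Content is countably subadditive, is at most $C\mathcal H^{d-1}$, and vanishes on hyperplanes $\{x_i=c\}$. Because $\partial G$ is a Lipschitz graph, disjoint balls of radii $r_j\le1$ centered on $\partial G\cap\bar Q$ satisfy

$$\sum_jr_j^{d-1}\le C.\tag{5}$$

*Normals with a zero coordinate.* Suppose $\partial G$ has a tangent plane at $z$ with some $\nu_i=0$. Fix $\eta>0$. For small $r$, the part of $\partial G$ within distance $r$ of $z$ is covered by $C\eta^{2-d}$ boxes of length $3r$ in direction $i$ and $\eta r$ in the other directions. Its content is at most

$$C\eta^{2-d}(r^d\eta^{d-1})^a=C\eta^{1/d}r^{d-1}.$$

By Vitali's theorem and (5), the set of all such $z\in\bar Q$ has content zero.

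*Positive normals.* A *cell* is an image of $R$ under a map $x\mapsto z+(\ell_1x_1,\dots,\ell_dx_d)$ with all $\ell_i>0$. Its middle plane has normal proportional to $(1/\ell_i)$, and its *weight* is $(\prod\ell_i)^a$. By P3, the weight is the $J$-value of its middle section for unit density.

Let $z\in\partial G\cap O$ have $z_1\ne1/2$ and a tangent plane with $\nu>0$. Assume also that $z$ corresponds to a Lebesgue point of the gradient of the graph. Take a small ball of radius $r$ about $z$, contained in $O$ and avoiding $\{x_1=1/2\}$. Tile a slab about the tangent plane by congruent cells of diameter $\eta r$, and keep the cells whose closures lie in the open ball. For all sufficiently small $r$:

1. Within the ball, $\partial G$ lies in the middle fraction $\eta/2$ of the slab. Thus $G$ is $(\eta/2)$-flat in the coordinates of each kept cell.
2. The part of $\partial G$ in the ball but outside the kept cells has content at most $C\eta r^{d-1}$. It lies on lateral faces of cells, which have content zero, or within $C\eta r$ of the rim of the tangent disc.
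3. The total weight of the kept cells, multiplied by either the maximum or the minimum of $f^a$ on the ball, is within $C\eta r^{d-1}$ of the $J$-value of $G$ in the ball.

By Vitali's theorem, finitely many disjoint balls of this kind cover all such points $z$, except for a set of surface measure at most $\eta$. We may require $r<\epsilon$.

To prove (b), optimize separately in each kept cell and combine the changes by P2. The discrepancy of $G$ outside the cells has mean zero. Lemma 1(a), (4), (5) and item 3 give the lower bound $\kappa J(G,O)-C\eta$. Let $\eta\to0$.

To prove (a), remove the kept cells from $(\partial G\cap\bar O)\cup\partial O$. What remains is compact and has content at most $C\eta$. Cover it by finitely many open boxes with $\sum|B_j|^a\le C\eta$.

If $\rho(A,G)$ is small enough, P1 shows that $A$ is $\eta$-flat in every kept cell, and that it agrees with $G$ in the part of $O$ outside the cells and boxes. That part contributes mean zero. The cells contribute at most $(\kappa J(G,O)+C\eta)m$, by Lemma 1(a) and (3). The rest contributes at most $C\eta m$, by Lemma 1(b) applied on each side of $\{x_1=1/2\}$. Let $\eta\to0$. □

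**Lemma 3.** *Let $O=Q$ or $O=W$. Then $J(\cdot,O)$ is upper semicontinuous on $\mathcal A$. For every nonempty closed $\mathcal C\subset\mathcal A$ and continuous $h:\mathcal A\to\mathbb R$,*

$$\limsup_{n\to\infty}E\sup_{A\in\mathcal C}\big[m^{-1}D(A\cap O)-h(A)\big]\le\max_{A\in\mathcal C}\big[\kappa J(A,O)-h(A)\big].$$

**Proof.** If $G_k\to G$, then every neighborhood of $G$ contains a neighborhood of $G_k$ for large $k$. Comparing Theorem 1(b) at $G_k$ with Theorem 1(a) at $G$ proves semicontinuity.

For the inequality, cover $\mathcal C$ by finitely many neighborhoods on which $h$ is nearly constant and the bound of Theorem 1(a) nearly holds. The supremum of $m^{-1}D$ over each has variance $O(n/m^2)\to0$. Expectation and the finite maximum can therefore be interchanged with error $o(1)$. □

## 3. THE SECOND-ORDER TERM

### 3.1. Dual Feasible Functions

Let $\mathcal U$ be the convex set of nondecreasing optimal dual feasible functions that are $C^1$ on an open set of full measure. Define

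$$\sigma(f)=\sup_{u\in\mathcal U}\int_Qf^a(\partial_1u\cdots\partial_du)^{1/d}\,dx.\tag{6}$$

The objective is concave in $u$. Taking $u$ to be the average of the coordinates shows that $\sigma(f)>0$. The coarea formula gives

$$\int_Of^a\Big(\prod_i\partial_iu\Big)^{1/d}dx\le\int_0^1J(\{u>t\},O)\,dt,\tag{7}$$

where level sets are extended upward to $\mathbb R^d$. Hence $\sigma(f)\le\max_AJ(A)<\infty$.

The next lemma shows that jumps of a dual feasible function can be smoothed without losing their value.

**Lemma 4.** *Let $u$ be a nondecreasing optimal dual feasible function. Suppose that $u=\int1_A\,\pi(dA)$ a.e. on $W$, for a probability measure $\pi$ on $\mathcal A$. Then*

$$\sigma(f)\ge2\int J(A,W)\,\pi(dA).$$

**Proof.** For $0<\theta<1/2$ let $\psi_\theta(t)=t-\theta\,t(1-t)(1-2t)$. This is an increasing diffeomorphism of $[0,1]$, with $\psi_\theta(1-t)=1-\psi_\theta(t)$. For $s,t\ge0$ with $s+t\le1$,

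$$\psi_\theta(s+t)-\psi_\theta(s)-\psi_\theta(t)=6\theta st(1-s-t)\ge0.$$

Thus $\Psi(x)=(\psi_{\theta_1}(x_1),\dots,\psi_{\theta_d}(x_d))$ maps feasible bins to feasible bins. It also maps $W$ onto $W$.

Draw the $\theta_i$ independently from a smooth density supported in $(0,\delta)$, and put $v(x)=E\,u(\Psi(x))$. Then $v$ is nondecreasing, dual feasible and optimal. For $t\notin\{0,1/2,1\}$, the variable $\psi_\theta(t)$ has a density that depends smoothly on $t$. So $v$ is smooth off the hyperplanes $\{x_i=1/2\}$, and $v\in\mathcal U$.

On $W$, the function $v$ is a mixture of the indicators of the upper sets $\Psi^{-1}A$. Off those hyperplanes, Gauss–Green shows that $\partial_iv\,dx$ is the same mixture of their surface measures $\nu_i\,d\mathcal H^{d-1}$. For $\eta>0$ put

$$V_i=\frac{\prod_j(\partial_jv+\eta)^{1/d}}{\partial_iv+\eta}.$$

Since $\prod V_i=1$, we have $(\prod\nu_i)^{1/d}\le d^{-1}\sum V_i\nu_i$. Therefore

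$$E\int J(\Psi^{-1}A,W)\,\pi(dA)\le\int_Wf^a\,\frac1d\sum_iV_i\,\partial_iv\,dx\le\int_Wf^a\prod_j(\partial_jv+\eta)^{1/d}dx.$$

The derivatives of $v$ are integrable, by monotonicity. As $\eta\to0$, the right side tends to the integral in (6) taken over $W$, which by symmetry is at most $\sigma(f)/2$.

Finally, the density transported by $\Psi$ tends uniformly to $f$ as $\delta\to0$. By P3, the left side tends to $\int J(A,W)\,\pi(dA)$. □

### 3.2. Almost Sure Convergence

**Theorem 2.** *Let $d\ge3$ and assume (S). Then*

$$\lim_{n\to\infty}\frac{b^*(S^{(n)})-n/2}{n^{1-1/d}}=\frac{\kappa_d}{2}\,\sigma(f),$$

*almost surely and in expectation. The same holds with $b^{LP}$ in place of $b^*$.*

**Proof.** By (1) and the Borel–Cantelli lemma, it suffices to treat expectations. We bound $E\,b^{LP}(S)$ from below and $E\,b^*(S)$ from above.

*Lower bound.* We perturb the level sets of a fixed dual feasible function to fit the sample. Take $u\in\mathcal U$ and an open set $O$ whose closure is a compact subset of the set where $u$ is $C^1$. Fix $\delta>0$ and an integer $k$ with $2(1+2\delta)/k\le\delta/3$.

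By (7) and averaging, there is $\xi\in(0,1)$ such that the sets $G_j=\{u>t_j\}$, with $t_j=(j-\xi)/k$, satisfy

$$\frac1k\sum_{j=1}^kJ(G_j,O)\ge I:=\int_Of^a\Big(\prod_i\partial_iu\Big)^{1/d}dx.$$

The function $u$ is uniformly continuous near $\bar O$. Theorem 1(b) therefore provides random upper sets $A_j$ with

$$A_j\triangle G_j\subset\{|u-t_j|\le1/k\},\qquad\frac1k\sum_jE\,D(A_j)\ge\kappa Im-o(m).$$

Put $w=k^{-1}\sum_j1_{A_j}$ and $v(x)=(w(x)+1-w(x'))/2$. Then $v$ is nondecreasing and $v(x)+v(x')=1$. Since $|w-u|\le2/k$, almost surely $v\le u+2/k$ at every object. Moreover,

$$\sum_{x\in S}v(x)=\frac{|S|}2+\frac1{2k}\sum_jD(A_j).\tag{8}$$

The function $v$ respects bins with two objects, but it may slightly violate larger ones. To repair this, let $\chi(t)$ be $(1+2\delta)t-\delta$ truncated to $[0,1]$. Note that $\chi(1-t)=1-\chi(t)$.

Consider a feasible bin of objects from $S$, of which $r$ have $\chi(v)>0$. If $r\le2$, their values sum to at most one, by monotonicity and symmetry. If $r\ge3$, the sum is at most

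$$(1+2\delta)(1+2r/k)-r\delta\le1+2\delta-2r\delta/3\le1.$$

Hence $b^{LP}(S)\ge\sum_{x\in S}\chi(v(x))$.

The function $\chi(v)-v$ changes sign under reflection. Writing $\dot\chi$ for the derivative of $\chi$, we get

$$\Big|\sum_{x\in S}(\chi(v)-v)(x)\Big|=\frac12\Big|\int_0^1(\dot\chi(t)-1)D(\{v>t\})\,dt\Big|\le2\delta\sup_A|D(A)|.$$

By (8) and Lemma 1,

$$\liminf_{n\to\infty}\frac{E\,b^{LP}(S)-n/2}{m}\ge\frac{\kappa I}2-C\delta.$$

Let $\delta\to0$, enlarge $O$, and take the supremum over $u$.

*Upper bound.* We fill $O(m)$ bins according to prescribed patterns and pack the other objects by matching.

A *pattern* $\tau$ is a finite list of closed cubes in $Q$ such that any choice of one point from each cube forms a feasible bin. Let $\beta_\tau$ be the sum of the uniform probability measures on these cubes. Fix weights $\lambda_\tau\ge0$, finitely many of them nonzero.

Since $f>0$ on $Q$, for large $n$ we can split $S$ into Poisson processes $S_0$ and $S_1$, where $S_0$ has intensity $m\sum\lambda_\tau\beta_\tau$. Each cube of pattern $\tau$ receives its own Poisson$(m\lambda_\tau)$ number of objects. Thus $S_0$ can be packed in $m\sum\lambda_\tau+o(m)$ bins on average.

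Pack $S_1$ by a maximum matching between its objects in $W$ and those in $W'$, leaving unmatched objects alone. Define

$$u_A(x)=1_A(x)\quad(x\in W),\qquad u_A(x)=1-1_A(x')\quad(x\in W').$$

By König's theorem, the number of bins used is the size of a largest independent set in this bipartite graph. Let $A$ be the upward closure of the part of that set in $W$. Then $u_A=1$ on the whole independent set, so at most $\sup_A\sum_{x\in S_1}u_A(x)$ bins are used.

We have

$$\sum_{x\in S}u_A(x)=|S\cap W'|+D(A\cap W).$$

The grid approximations in Lemma 1 and the law of large numbers give

$$E\sup_A\Big|m^{-1}\sum_{x\in S_0}u_A(x)-\sum_\tau\lambda_\tau\int u_A\,d\beta_\tau\Big|\to0.$$

Lemma 3 now yields

$$\limsup_{n\to\infty}\frac{E\,b^*(S)-n/2}{m}\le\inf_\lambda\max_A\Big[\kappa J(A,W)+\sum_\tau\lambda_\tau\Big(1-\int u_A\,d\beta_\tau\Big)\Big].\tag{9}$$

The maximum is unchanged if taken over probability measures $\pi$ on $\mathcal A$. These form a compact convex set. The payoff is affine in each argument and upper semicontinuous in $\pi$, so the minimax theorem (Fan 1953) lets us exchange the infimum and the maximum.

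The value is nonnegative, because $E\,b^*(S)\ge n/2$. A measure $\pi$ that violates a pattern constraint has value $-\infty$. The right side of (9) therefore equals $\kappa\int J(A,W)\,\pi(dA)$ for some $\pi$ whose average $\bar u=\int u_A\,\pi(dA)$ satisfies

$$\int\bar u\,d\beta_\tau\le1\quad\text{for every pattern }\tau.$$

Shrinking the cubes shows that $\sum_j\bar u(y_j)\le1$ whenever the $y_j$ are Lebesgue points of $\bar u$ with $\sum_jy_j<\mathbf 1$ in every coordinate. Since $\bar u(y')=1-\bar u(y)$, it follows that $\bar u(x)\le\bar u(y)$ for Lebesgue points $x<y$. Define

$$u(x)=\sup\{\bar u(y):y<x,\ y\text{ a Lebesgue point}\}.$$

This function is nondecreasing and dual feasible. A monotone function is continuous almost everywhere, so $u=\bar u$ a.e., and $u$ is optimal. By Lemma 4, the right side of (9) is at most $\kappa\sigma(f)/2$. □

**Remark.** Theorem 6(b) of Federgruen and van Ryzin gives the exponent $\max\{1/2,d/(d+s)\}$ under the condition $|f(x)-f(y)|\le C|x-y|^s$ on $\mathbb R^d$. No density satisfies that condition when $s>1$. Theorem 2 shows that, for $d\ge3$ and $s>d/(d-1)$, the bound cannot be extended to densities with $s$ derivatives. The excess has exact order $n^{1-1/d}$ even when $f$ satisfies (S) and is infinitely differentiable on $\mathbb R^d$.

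## 4. THE ASYMPTOTIC DISTRIBUTION OF $b^*$

The error $o(m)$ in Theorem 2 may exceed $\sqrt n$, so that theorem does not determine the fluctuations. We need an exact statement about the integer optimum.

**Lemma 5.** *In any dimension, for every finite $S$ there is an upper set $B$ maximizing $D$ such that, for any additional object $z$,*

$$b^*(S\cup\{z\})-b^*(S)=\begin{cases}1&\text{if }z\in B,\\0&\text{if }z'\in B.\end{cases}$$

**Proof.** For $I\subset S$ let $\Gamma(I)$ be the set of $y\in S$ with $x\le y'$ for some $x\in I$, where $y=x$ is allowed. Put $e(I)=|I|-|\Gamma(I)|$. Choose a maximizer $I$ of $e$ that is minimal under inclusion, and let $B$ be its upward closure. For every $A$,

$$D(B)\ge e(I)\ge e(S\cap A)\ge D(A),$$

so $B$ maximizes $D$.

The set $I_0=I\setminus\Gamma(I)$ satisfies $\Gamma(I_0)\subset\Gamma(I)\setminus I$, and hence $e(I_0)\ge e(I)$. By minimality, $I\cap\Gamma(I)=\emptyset$.

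Every nonempty $Y\subset\Gamma(I)$ has more than $|Y|$ neighbors in $I$, since otherwise deleting those neighbors would give a smaller maximizer. By Hall's theorem, $\Gamma(I)$ can be matched into $I\setminus\{x\}$ for any prescribed $x\in I$.

The objects of $I$ need separate bins, and they can share these bins only with objects of $\Gamma(I)$. Consequently

$$b^*(S)=|I|+b^*\big(S\setminus(I\cup\Gamma(I))\big),$$

and each $x\in I$ is alone in some optimal packing.

If $z'\ge x$ for some $x\in I$, then $z$ fits into the bin of $x$ in that packing. If $z\ge x$ for some $x\in I$, then $z$ too can share a bin only with objects of $\Gamma(I)$. In that case it forces one more bin. □

**Lemma 6.** *Let $H$ be an upper set with $1_H(x)+1_H(x')=1$ a.e. on $Q$. Suppose that for each $\epsilon>0$, with probability tending to one, every maximizer $B$ of the discrepancy of $S^{(n)}$ has $\rho(B,H)<\epsilon$. Then*

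$$\operatorname{var}\big[b^*(S^{(n)})-|S^{(n)}\cap H|\big]=o(n).\tag{10}$$

*In particular, $\operatorname{var}b^*(S^{(n)})=n/4+o(n)$ and*

$$\frac{b^*(S^{(n)})-E\,b^*(S^{(n)})}{\sqrt n/2}\longrightarrow N(0,1)\quad\text{in distribution}.\tag{11}$$

**Proof.** Let $\Delta=b^*(S^{(n)})-b^*(S^{(n-1)})\in\{0,1\}$. Take $B$ from Lemma 5, applied to $S^{(n-1)}$. Almost surely, $\Delta=1_H(X_n)$ whenever $X_n$ or $X_n'$ lies in $B\cap H$. Therefore

$$E(\Delta-1_H(X_n))^2\le2E\mu(H\setminus B)\to0.$$

The Efron–Stein inequality gives (10). The remaining assertions follow because $|S^{(n)}\cap H|$ is binomial with parameters $n$ and $1/2$. □

**Theorem 3.** *Let $d\ge3$, assume (S), and suppose that $J$ has a unique maximizer $H$ in $\mathcal A$. Then $\sigma(f)=J(H)$, and (10) and (11) hold.*

**Proof.** The complement of the reflection of $H$ is an upper set with the same $J$-value. By uniqueness, $1_H(x)+1_H(x')=1$ a.e.

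The indicator of the interior of $H$ is therefore an optimal dual feasible function. Lemma 4 gives $\sigma(f)\ge2J(H,W)=J(H)$, and (7) gives the reverse inequality.

By semicontinuity, the maximum of $J$ over $\{A:\rho(A,H)\ge\epsilon\}$ is strictly below $J(H)$. Theorem 1(b) and Lemma 3 show that the expected supremum of $D$ over this family is less than $E\sup_AD(A)$ by at least a positive multiple of $m$. The fluctuations of both suprema, and the effect of fixing the sample size, are $O(\sqrt n)$. Lemma 6 applies. □

## 5. INDEPENDENT ATTRIBUTES

**Theorem 4.** *Assume (S), and let the attributes be independent, with distribution functions $F_1,\dots,F_d$. For every $d\ge2$, (10) and (11) hold with*

$$H=\Big\{x\in Q:\sum_i\Phi^{-1}(F_i(x_i))>0\Big\}.$$

*For $d\ge3$, moreover,*

$$\lim_{n\to\infty}\frac{b^*(S^{(n)})-n/2}{n^{1-1/d}}=\frac{\kappa_d}{2\sqrt d}\Big(\frac d{d-1}\Big)^{(d-1)/2}\qquad\text{(a.s.)}.$$

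**Proof.** *The case $d\ge3$.* By P3 we may compute $J$ in the coordinates $\Phi^{-1}(F_i(x_i))$. The density becomes the standard normal density $\varphi$ on $\mathbb R^d$.

Let $L=\{\sum x_i=0\}$. Write the boundary of a nonempty proper upper set as $\{p+h(p)\mathbf 1/\sqrt d:p\in L\}$. The inequality of arithmetic and geometric means gives

$$J(A)\le\int_{\partial A}\varphi^a\,\frac{\sum_i\nu_i}{d}\,d\mathcal H^{d-1}=\frac1{\sqrt d}\int_L\varphi(p)^ae^{-ah(p)^2/2}\,dp\le\frac{a^{-(d-1)/2}}{\sqrt d}.$$

Equality holds throughout if and only if $h=0$. Thus $H$ is the unique maximizer, and Theorems 2 and 3 apply.

*The case $d=2$.* We verify the hypothesis of Lemma 6 directly. The map $(F_1,F_2)$ preserves order and commutes with reflection. We may therefore take $f=1$ and $H=\{x_1+x_2>1\}$.

Work first with a Poisson sample. Let $M(N)$ be the expected supremum of $D(A\cap B)$ for a rectangle $B$ of area $N/n$ on one side of $\{x_1=1/2\}$. By rescaling, this depends only on $N$. By Hall's theorem, it is the expected number of positive points left unmatched in a maximum up-right matching. Shor (1986) proved that this number is $\Omega(\sqrt N(\log N)^{3/4})$. We use only that $M(N)/\sqrt N\to\infty$.

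Fix $0<\epsilon<1$ and put $\zeta=\epsilon^2/32$. Choose an even integer $k\ge\zeta^{-2}$ and an integer $q\ge2k\zeta^{-2}$.

Given $A$, let $y_j\in[0,1]$ be the truncated height of its boundary at $x_1=j/k$, with the conventions $y_0=1$ and $y_k=0$. Put $p_j=y_{j-1}-y_j$. If $\rho(A,H)\ge\epsilon$, then some $y_j$ differs from $1-j/k$ by at least $\epsilon/2$. Hence $\sum_j|p_j-1/k|\ge\epsilon$, and Cauchy–Schwarz gives

$$\sum_j\sqrt{p_j/k}=1-\frac12\sum_j\big(\sqrt{p_j}-\sqrt{1/k}\big)^2\le1-4\zeta.$$

In column $j$, enclose the boundary in a rectangle by rounding $[y_j,y_{j-1}]$ outward to multiples of $1/q$. Write its area as $s_j^2$. Then $s_j\le\zeta$ and $\sum s_j\le1-3\zeta$. Only finitely many systems of rectangles arise. For each system, the supremum of $D$ over the corresponding sets $A$ has expectation at most $\sum_jM(ns_j^2)$.

Now place squares of sides $s_1,\dots,s_k$ and $\zeta$ along $\{x_1+x_2=1\}$, each with a diagonal on that line. They fit without overlap and without crossing $\{x_1=1/2\}$, since avoiding the center wastes width at most $\zeta$. Replacing $H$ inside each open square by any upper set again gives an upper set. Thus

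$$E\sup_AD(A)\ge\sum_jM(ns_j^2)+M(n\zeta^2).$$

The last term is of larger order than $\sqrt n$. It dominates both the fluctuations and the effect of fixing the sample size. With probability tending to one, no set at distance at least $\epsilon$ from $H$ is a maximizer. □

**Remark.** The constant $\kappa_d$ is defined by (2), and we do not evaluate it. We do not prove that a second-order constant exists for $d=2$. When $J$ has several maximizers and $d\ge3$, Theorem 2 still gives the second-order term, but the limiting distribution is not determined here.
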